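# Minimal Collective Closures for Pre-activation ResNets

Claude

*Autonomous unpublished manuscript*

**Abstract.** At initialization, the leading finite-width fluctuations of a ResNet kernel depend on more than the kernel itself. We determine how many collective variables are needed to follow them with mean-square error $\delta$. We consider the fully connected pre-activation model with a fixed number $N$ of inputs and a fixed residual time, at width $n\ge\delta^{-3}$ and residual step $\varepsilon\le\delta$. The variables may be arbitrary functions of the network history, provided that they obey a closed linear recursion with martingale noise. With $L=\log(1/\delta)$, their minimal number is asymptotic to $\frac{N(N+1)}{2\pi^2}L\log L$ for tanh and to $\frac1{\pi^2}\big(\frac N9+\frac{N(N-1)}{14}\big)L^2$ for ReLU. For every nonconstant Lipschitz activation, $O(L^2)$ variables suffice. For $N=1$, the Hermite–Galerkin hierarchy of Kawase and Ota needs order $L^2$ variables for tanh and order $\delta^{-2/7}$ for ReLU. At sufficiently large width, well-conditioned nonlinear readouts can save at most a factor of two for tanh and three for ReLU.

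## 1 Introduction

The empirical kernel of a wide residual network has a deterministic continuous-depth limit [2]. Its finite-width fluctuations have been studied by field-theoretic methods [3, 4], in which the propagators involve correlations between all pairs of layers. A collective description aims to replace this memory by a few variables that evolve from one layer to the next.

Kawase and Ota [1] carried out this program for pre-activation ResNets. They found numerically that a closure in the kernel alone leaves a covariance error which persists at large width. For one input and the tanh activation, they removed most of that error by adding Hermite modes of the neuron distribution to the state. Closures for several inputs and for ReLU were left open.

Their construction raises the question of how small an accurate state can be. A few well-chosen observables might conceivably close the dynamics exactly. We show that this is impossible for tanh and ReLU, and we find the minimal number of variables, including its leading constant.

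The closest earlier results concern prescribed scalar memory kernels. Building on [5, 6], Bayer and Breneis [7] approximated fractional Volterra equations using $O(\log^2(1/\delta))$ exponential modes. Song [8] proved matching bounds of that order for stationary forecasting with power-law memory, using Widom's Hankel asymptotics [9]. A related bound for quantum baths appears in [10]. In the present problem the memory is generated by the network, and it is nonstationary and matrix-valued. For tanh it also has no algebraic singularity, and the answer has a different order.

### 1.1 Setup and Notation

We use the model of [1]. Neuron $i\le n$ carries a vector $\phi_i^\ell\in\mathbb R^N$, with one coordinate per input, and

$$
\phi_i^{\ell+1}(a)=\phi_i^\ell(a)+\varepsilon\Big(\sum_{j=1}^nW_{ij}^\ell\,\sigma(\phi_j^\ell(a))+b_i^\ell\Big).
$$

The variables $W_{ij}^\ell\sim\mathcal N(0,C_W/n)$, $b_i^\ell\sim\mathcal N(0,C_b)$ and $\phi_i^0\sim\mathcal N(0,K_0)$ are independent. We consider the layers with $t_\ell:=\varepsilon^2\ell\le T$.

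Throughout, we fix $N$, $T>0$, $C_W>0$, $C_b\ge0$, a positive-definite $K_0$, and a nonconstant Lipschitz function $\sigma$. Constants $c,C$ may depend on these data, but not on $n,\varepsilon,\delta$. Set

$$
G^\ell=\frac1n\sum_i\phi_i^\ell\phi_i^{\ell\top},\qquad v^\ell=\sqrt n\,(G^\ell-\mathbb EG^\ell),\qquad\mathcal F_\ell=\sigma(\phi^0,\dots,\phi^\ell).
$$

The covariance of $v^\ell$ is the tensor $V_4^\ell$ of [1]. We write $M=N(N+1)/2$ for the number of kernel entries and $L=\log(1/\delta)$.

**Definition.** A *closure with $d$ variables* consists of square-integrable, $\mathcal F_\ell$-measurable vectors $Y^\ell\in\mathbb R^d$ and deterministic linear maps $A^\ell$ (transport) and $D^\ell$ (readout), such that

$$
Y^{\ell+1}=A^\ell Y^\ell+\omega^\ell,\qquad\mathbb E[\omega^\ell\mid\mathcal F_\ell]=0.\tag{1}
$$

Its *error* is $\max_{t_\ell\le T}\mathbb E|v^\ell-D^\ell Y^\ell|^2$. Let $d_{n,\varepsilon}(\delta)$ be the least $d$ for which error at most $\delta$ is possible.

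Both the kernel-only theory and the Hermite hierarchy of [1] have the form (1) at leading fluctuation order. The definition leaves the variables, the noise and the coefficients free, and lets them depend on $\ell$, $n$ and $\varepsilon$.

A closure with error $\delta$ reproduces $V_4$ and all two-time covariances of $v$ to within $O(\sqrt\delta)$. For the scalar Hermite hierarchy, the limiting error equals the error in $V_4$ (Proposition 5.1). Matching $V_4$ alone would not test the dynamics, because a constant standardized vector in $\mathbb R^M$ with readout $(V_4^\ell)^{1/2}$ already does so.

### 1.2 Summary of Main Results

Define

$$
d_*(L)=\frac{N(N+1)}{2\pi^2}\,L\log L\quad(\sigma=\tanh),\qquad
d_*(L)=\frac1{\pi^2}\Big(\frac N9+\frac{N(N-1)}{14}\Big)L^2\quad(\sigma=\mathrm{ReLU}).
$$

**Theorem 1.1.** *As $\delta\to0$, the following hold uniformly over $n\ge\delta^{-3}$ and $0<\varepsilon\le\delta$.*

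*(a) For tanh and for ReLU, $d_{n,\varepsilon}(\delta)=(1+o(1))\,d_*(L)$.*

*(b) For every nonconstant Lipschitz $\sigma$, $d_{n,\varepsilon}(\delta)\le(1+o(1))\frac{N(N+1)}{12\pi^2}L^2$.*

The theorem and its two complements give the following picture.

- **No exact finite closure.** For tanh and ReLU, any fixed number of variables leaves an error bounded away from zero as $n\to\infty$ and $\varepsilon\to0$. The leading constant in (a) does not depend on $K_0$, $C_W$, $C_b$ or $T$.
- **Matrix-valued and nonsmooth closures.** The upper bounds are constructive. They give the two extensions left open in [1], at leading fluctuation order.
- **Suboptimality of Hermite modes.** For $N=1$, the Hermite hierarchy needs order $L^2$ variables for tanh and order $\delta^{-2/7}$ for ReLU (Proposition 5.1).
- **Nonlinear readouts.** At sufficiently large width, summaries of moderate size with moderately Lipschitz readouts still need $(\frac12-o(1))d_*$ coordinates for tanh and $(\frac13-o(1))d_*$ for ReLU (Proposition 5.2).

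Section 2 expresses the fluctuations through a heat flow. Sections 3 and 4 prove the lower and upper bounds of Theorem 1.1. Section 5 treats Hermite and nonlinear closures, and Sections 6 and 7 discuss scope and conclude. Appendix A contains the finite-width estimates.

## 2 Fluctuation Law and Analytic Continuation

### 2.1 Representation by Independent Neurons

Let $p_A$ be the centered Gaussian density with covariance $A$, and let $P_A$ denote convolution with that Gaussian law. Define

$$
F_{ab}(y)=\sigma(y_a)\sigma(y_b),\qquad Q(K)_{ab}=C_b+C_WP_KF_{ab}(0),\qquad\chi_K=DQ(K).
$$

If $K$ is positive definite, so is $Q(K)$, because the functions $\sigma(y_a)$ are linearly independent. The map $Q$ grows at most linearly. It is analytic on positive-definite matrices, since $p_K$ is analytic in $K$. Hence the background $\dot K_t=Q(K_t)$, started at $K_0$, exists for all $t\ge0$ and is analytic in $t$.

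Let $R(t,s)$ be the response operator, defined by $\partial_tR=\chi_{K_t}R$ and $R(s,s)=\mathrm{id}$. By the conditional Gaussian law [1, Proposition 2.1], we can realize the network with independent standard Brownian motions $B_i$ in $\mathbb R^N$:

$$
\phi_i^{\ell+1}=\phi_i^\ell+(\widehat Q^\ell)^{1/2}\big(B_i(t_{\ell+1})-B_i(t_\ell)\big),\qquad\widehat Q^\ell_{ab}=C_b+\frac{C_W}n\sum_jF_{ab}(\phi_j^\ell).
$$

Introduce independent reference neurons and their fluctuation field,

$$
X_i(t)=\phi_i^0+\int_0^tQ(K_s)^{1/2}dB_i(s),\qquad\xi_t(g)=\frac1{\sqrt n}\sum_i\big(g(X_i(t))-\mathbb Eg(X_i(t))\big).
$$

**Proposition 2.1 (Fluctuation law).** *Let*

$$
\bar v(t)=\xi_t(yy^\top)+C_W\int_0^tR(t,u)\,\xi_u(F)\,du.\tag{2}
$$

*For $\varepsilon\le1$ and $t_\ell\le T$, we have $\|v^\ell-\bar v(t_\ell)\|_{L^2}\le C(\varepsilon+n^{-1/4})$.*

The proof, in Appendix A, uses the standard coupling method for interacting particles [11]. The covariance of (2) has the two-time structure found formally in [3]. In the range of Theorem 1.1, the remainder is $o(\sqrt\delta)$.

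### 2.2 Continuation to Complex Depth

Write $\Delta_s(z)=K_{s+z}-K_s$. For $0<\eta<\pi/8$ and small $\rho=\rho(\eta)>0$, consider the convex domain

$$
\Omega=\{z:\ 0<\operatorname{Re}z<T+\rho,\ \ |\operatorname{Im}z|<\min(\rho,\ \cot\eta\,\operatorname{Re}z)\}.
$$

Constants may now depend on $\eta$. Taylor expansion in $\operatorname{Im}z$ gives $\operatorname{Re}\Delta_s(z)=\Delta_s(\operatorname{Re}z)+O(|\operatorname{Im}z|^2)$. For small $\rho$, all $s\in[0,T]$ and all $z\in\overline\Omega$, we therefore have

$$
\operatorname{Re}\Delta_s(z)\succeq c|z|I,\qquad|\Delta_s(z)|\le C|z|.\tag{3}
$$

A complex symmetric matrix satisfies $\operatorname{Re}(\Delta^{-1})=\Delta^{-1}(\operatorname{Re}\Delta)\bar\Delta^{-1}$. Thus (3) implies

$$
|\nabla^jp_{\Delta_s(z)}(y)|\le C|z|^{-(N+j)/2}e^{-c|y|^2/|z|},\qquad j=0,1.\tag{4}
$$

In particular, $z\mapsto P_{\Delta_s(z)}F$ is bounded and analytic on $\Omega$, with values in $L^2$ of any fixed Gaussian measure.

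## 3 Lower Bounds on the Number of Variables

### 3.1 Reduction to the Heat Flow

A closure must store in $Y^0$ whatever the initial layer predicts about later kernels. This leads to a Kolmogorov width, as in linear model reduction [12]. Let $\mathcal H=L^2(\mathcal N(0,K_0))$ and $\Delta(t)=K_t-K_0$. By (2),

$$
\mathbb E[\bar v(t)\mid\mathcal F_0]=\xi_0(\Psi_t),\qquad\Psi_t=yy^\top+C_W\int_0^tR(t,u)P_{\Delta(u)}F\,du.
$$

**Proposition 3.1 (Width bound).** *Let $\sigma$ be tanh or ReLU. If a subspace $\mathcal V\subset\mathcal H$ is within $e^{-L/2}$ of every entry of $\Psi_t$ for all $t\le T$, then $\dim\mathcal V\ge(1-o(1))d_*(L)$.*

This implies the lower bound in Theorem 1.1. Indeed, (1) gives

$$
\mathbb E[D^\ell Y^\ell\mid\mathcal F_0]=D^\ell A^{\ell-1}\cdots A^0Y^0.
$$

By Jensen's inequality and Proposition 2.1, every entry of $\xi_0(\Psi_{t_\ell})$ is then within $C\sqrt\delta$ of the span of the coordinates of $Y^0$. The same holds between grid times, since $t\mapsto\Psi_t$ is Lipschitz. The map $\xi_0$ is an isometry on the centered functions in $\mathcal H$. Project the span onto its range, pull back to $\mathcal H$, and add the constants. The resulting space has dimension at most $d+1$ and satisfies the hypothesis with $L-O(1)$ in place of $L$.

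We now prove Proposition 3.1. Enlarge $\mathcal V$ by the $M$ monomials $y_ay_b$, and let $\Pi$ project onto $\mathcal V^\perp$. The function $z\mapsto\Pi\Psi_z$ is bounded and analytic on $\Omega$, and it is $O(e^{-L/2})$ on $[0,T]$.

For small $t$, apply the two-constants theorem in the upper and lower halves of the disc $|z-t|<t/2$. At points with $|z-t|\le t/L$, the semicircle has harmonic measure $O(1/L)$, so $\|\Pi\Psi_z\|\le Ce^{-L/2}$ there. Cauchy's estimate and the identity $\dot\Psi_t=\chi_{K_t}(\Psi_t-yy^\top)+C_WP_{\Delta(t)}F$ give

$$
\operatorname{dist}\big(P_{\Delta(t)}F_{ab},\mathcal V\big)\le\frac{CL}t\,e^{-L/2}.\tag{5}
$$

It remains to show that many of these functions are quantitatively independent.

### 3.2 Independence of Gaussian Profiles

In one dimension, set $\varphi_{-1,x}=p_x$ and $\varphi_{r,x}=P_x(y_+^r)$ for $r=1,2$. Define

$$
k_\theta(s)=\frac12\log\frac{\cosh s+\cos\theta}{\cosh s-\cos\theta},\qquad\text{so that}\quad k_0(s)=\log\coth\frac{|s|}2,\quad\int_{\mathbb R}k_0=\frac{\pi^2}2.
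$$

The next lemma adapts the classical Cauchy-determinant computation for Müntz systems [13].

**Lemma 3.2.** *Let $r\in\{-1,1,2\}$ and $\kappa>0$. For finitely many distinct $x_i=e^{-s_i}$, real $m_i$, and every $j$,*

$$
\Big\|\sum_im_i\varphi_{r,x_i}\Big\|_{L^2(-\infty,0)}\ge c_\kappa|m_j|\,x_j^{r/2+1/4}\exp\Big(-\sum_{i\ne j}k_0\Big(\frac{s_i-s_j}{1+\kappa}\Big)\Big).
$$

*Proof.* A beta integral gives the Mellin transform

$$
\int_0^\infty\varphi_{r,x}(-y)\,y^{z-1}dy=\frac{r!}{z(z+1)\cdots(z+r)}\cdot\frac{(2x)^{(z+r)/2}}{2\sqrt\pi}\,\Gamma\Big(\frac{z+r+1}2\Big),
$$

where the first factor is omitted for $r=-1$. On the line $z=\frac12+2\mathrm i\omega$, this equals $x^{r/2+1/4+\mathrm i\omega}$ times a zero-free function of $\omega$. By Stirling's formula, the squared modulus of that function is at least $c_\kappa/\cosh((1+\kappa)\pi\omega)$.

Put $a_i=m_ix_i^{r/2+1/4}$ and $u_i=s_i/(1+\kappa)$. By Plancherel's theorem, the squared norm in the lemma is at least

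$$
c_\kappa\int\frac{|\sum_ia_ie^{-\mathrm i\omega s_i}|^2}{\cosh((1+\kappa)\pi\omega)}\,d\omega=\frac{c_\kappa}{1+\kappa}\sum_{i,k}a_ia_k\frac{2e^{(u_i+u_k)/2}}{e^{u_i}+e^{u_k}}.
$$

For fixed $a_j$, the minimum of the last sum is $a_j^2$ times the ratio of the determinant to its $(j,j)$ minor. By Cauchy's determinant formula, this ratio is $\prod_{i\ne j}\tanh^2((u_i-u_j)/2)$. ∎

In the next two subsections, $\kappa>0$ is small and fixed. We call a quantity *negligible* if it is bounded by $e^{-L/2+o(L)}$, uniformly in the variables under consideration.

### 3.3 The tanh Activation

The function tanh has no real singularity to which Lemma 3.2 could be applied. We create one by averaging over its imaginary period, and show that this costs only a factor $e^{o(L)}$.

**Choice of depths.** Place points $s_1,\dots,s_J$ with spacing $h=(1+\kappa)^2\pi^2/L$ across the interval $[2\kappa\log L,\,(1-2\kappa)\log L]$. Since $k_0$ decreases in $|s|$,

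$$
J=\frac{1-4\kappa+o(1)}{(1+\kappa)^2\pi^2}L\log L,\qquad\sum_{i\ne j}k_0\Big(\frac{s_i-s_j}{1+\kappa}\Big)\le\frac{(1+\kappa)\pi^2}{2h}=\frac L{2(1+\kappa)}.\tag{6}
$$

Let $x_j=e^{-s_j}$. For each $a\le b$, choose a time $t_j^{ab}$ at which

$$
\Delta_{aa}=x_j\quad(a=b),\qquad\Delta_{aa}-\Delta_{ab}^2/\Delta_{bb}=x_j\quad(a<b).
$$

Such times exist by continuity, and $t_j^{ab}\asymp x_j$ by (3).

Suppose that $\dim\mathcal V<MJ$. Then some combination

$$
g=\sum_{a\le b}\sum_jm_j^{ab}\,P_{\Delta(t_j^{ab})}F_{ab}\tag{7}
$$

with $\max|m_j^{ab}|=1$ is orthogonal to $\mathcal V$. By (5), $\|g\|_{\mathcal H}$ is negligible.

**Continuation in space.** The identity $|p_\Delta(y+\mathrm iw)|=p_\Delta(y)e^{w^\top\Delta^{-1}w/2}$ shows that $g$ is entire, with

$$
|g(y+\mathrm iw)|\le MJ\exp(C|w|^2L^{1-2\kappa}).
$$

Set $H(z)=g(z)e^{-z^\top K_0^{-1}z/4}$, so that $\|H\|_{L^2(\mathbb R^N)}$ is negligible. By Plancherel's theorem and Hölder's inequality, $\|H(\cdot+\mathrm iw)\|_2$ is log-convex in $w$. With $\theta=L^{-\kappa}$,

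$$
\|H(\cdot+\mathrm iw)\|_2\le\|H\|_2^{1-\theta}\,\|H(\cdot+\mathrm iw/\theta)\|_2^\theta\le e^{-L/2+o(L)}\exp(C|w|^2L^{1-\kappa}).
$$

The mean-value inequality on unit polydiscs turns this into a pointwise bound on $H$ for bounded $w$. Let $S=L^{(1-\kappa)/2}$. For $|y|_\infty\le S+1$, removing the Gaussian factor costs $e^{CS^2}=e^{o(L)}$. By Cauchy's estimates, $g$ and its first two derivatives are negligible for $|y|_\infty\le S$ and $|w|_\infty\le\pi/2$.

**Averaging over the imaginary period.** Define

$$
\tilde g(y)=\pi^{-N}\int_{[-\pi/2,\pi/2]^N}g(y+\mathrm iw)\,dw.
$$

This function and its first two derivatives are negligible on $[-S,S]^N$. The average is the Fourier multiplier $\prod_a\sinh(\pi\zeta_a/2)/(\pi\zeta_a/2)$, and

$$
\tanh y=\int_0^\infty\frac{\sin\zeta y}{\sinh(\pi\zeta/2)}\,d\zeta,\qquad\tanh^2y=1-\int_0^\infty\frac{\zeta\cos\zeta y}{\sinh(\pi\zeta/2)}\,d\zeta.\tag{8}
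$$

Hence $\tilde g$ is the sum (7) with the replacements

$$
F_{ab}\longrightarrow\operatorname{sgn}y_a\operatorname{sgn}y_b\quad(a<b),\qquad F_{aa}\longrightarrow1-2\delta_0(y_a),
$$

where $\delta_0$ is the Dirac mass.

**Separating the entries.** All the Gaussian variances involved are $O(L^{-2\kappa})$. Tails beyond $S$ are therefore $O(e^{-cL^{1+\kappa}})$, which is negligible.

For $a<b$, only the $(a,b)$ terms survive $\partial_a\partial_b$. Set $y_a=y$ and all other coordinates to zero, and factor each bivariate density into a marginal and a conditional density. This gives

$$
\partial_a\partial_b\tilde g=\sum_j\frac{4m_j^{ab}}{\sqrt{2\pi\Delta(t_j^{ab})_{bb}}}\,p_{x_j}(y).
$$

For $a=b$, set $y_a=y$. Let $\bar g(y)$ be the average of the two values of $\tilde g$ at which the other coordinates are all $S$ or all $-S$. Off-diagonal terms involving $a$ cancel up to Gaussian tails. Terms not involving $a$ do not depend on $y$. So, up to a negligible error,

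$$
\bar g(y)-\bar g(S)=-2\sum_jm_j^{aa}p_{x_j}(y).
$$

In both cases we have a sum $\sum_jm_j'p_{x_j}$, with $|m_j^{ab}|\le|m_j'|\le CL$, that is negligible on $[-S,0]$. Its tail is also negligible, and hence so is its $L^2(-\infty,0)$ norm. Lemma 3.2 with $r=-1$ and (6) now give

$$
|m_j^{ab}|\le\exp\Big(-\frac L2+\frac L{2(1+\kappa)}+o(L)\Big)\qquad\text{for all }a,b,j.
$$

For large $L$ this contradicts $\max|m_j^{ab}|=1$. Thus $\dim\mathcal V\ge MJ$, and letting $\kappa\to0$ proves Proposition 3.1 for tanh.

### 3.4 The ReLU Activation

Assign $r=2$ to diagonal entries and $r=1$ to off-diagonal entries, and put

$$
\beta=\frac r2+\frac54.\tag{9}
$$

Then $\sum_{a\le b}L^2/(4\pi^2\beta)=d_*(L)$.

**Choice of depths.** For each entry, use the density

$$
\nu(s)=\frac{(1-\kappa)L-2\beta s}{(1+\kappa)\pi^2},\qquad2\log L\le s\le\frac{(1-\kappa)L}{2\beta},
$$

and define $s_j$ by $\int_{2\log L}^{s_j}\nu=j$. The number of points is

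$$
J_{ab}=\frac{(1-\kappa)^2+o(1)}{1+\kappa}\cdot\frac{L^2}{4\pi^2\beta}.
$$

Within distance $\sqrt L$ of $s_j$, the spacing is at least $1/(\nu(s_j)+C\sqrt L)$. The remaining $O(L^2)$ points contribute $o(1)$ to the sum in Lemma 3.2. Therefore

$$
\sum_{i\ne j}k_0\Big(\frac{s_i-s_j}{1+\kappa}\Big)\le\frac{(1-\kappa)L}2-\beta s_j+C\sqrt L.\tag{10}
$$

Choose $t_j^{ab}$ so that $\Delta(t_j^{ab})_{aa}=x_j:=e^{-s_j}$. Suppose that $\dim\mathcal V<\sum J_{ab}$. Take $g\perp\mathcal V$ of the form (7), now normalized by $\max|m_j^{ab}|/x_j=1$. By (5), $\|g\|_{\mathcal H}$ is negligible.

**Separating the entries.** All variances are $O(L^{-2})$. A coordinate of modulus at least one therefore changes sign under the smoothing with probability $O(e^{-cL^2})$. Let $\psi$ be a smooth probability density supported in $[1,2]$, and keep $y_a\in[-2,0]$ free.

For $a=b$, integrate $g$ against $\prod_{c\ne a}\psi(-y_c)$. Every term involving another coordinate is negligible, which leaves $\sum_jm_j^{aa}\varphi_{2,x_j}(y_a)$.

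For $a<b$, integrate against $-\psi'(y_b)\prod_{c\ne a,b}\psi(-y_c)$. Terms involving a third coordinate are negligible. The $(a,a)$ terms integrate to zero, and the $(b,b)$ terms give a constant. In the $(a,b)$ terms, the ReLU of coordinate $b$ can be replaced by the identity. This leaves $\sum_jm_j^{ab}\varphi_{1,x_j}(y_a)$ plus a constant.

Both integrations are bounded maps from $\mathcal H$ to $L^2(-2,0)$. The sums of profiles are negligible in $L^2(-\infty,-1)$, so restricting to $[-2,-1]$ shows that the constant is negligible. Hence $\sum_jm_j^{ab}\varphi_{r,x_j}$ has negligible $L^2(-\infty,0)$ norm for every entry.

Since $x_j^{r/2+1/4}=e^{-\beta s_j}/x_j$, Lemma 3.2 and (10) give

$$
|m_j^{ab}|/x_j\le e^{-\kappa L/2+o(L)}.
$$

This contradicts the normalization. Letting $\kappa\to0$ completes the proof of Proposition 3.1. ∎

## 4 Constructive Optimal Closures

### 4.1 From Exponential Sums to Collective Variables

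For an entry $f=F_{ab}$, set $\Theta_s(x)=\int_0^xP_{\Delta_s(u)}f\,du$. Let $\gamma=\mathcal N(0,K_T)$, so that $\mathcal N(0,K_s)\le C\gamma$ for $s\le T$. We regard

$$
\Phi_0(x)=\Theta_0(x)\in L^2(\gamma),\qquad\Phi_1(x)=(\nabla\Theta_s(x))_{s\le T}\in C\big([0,T];L^2(\gamma)^N\big)
$$

as Banach-valued functions of the lag $x$.

**Lemma 4.1.** *For each entry, let $\mathcal E_{ab}$ be a finite-dimensional space of real functions that is closed under differentiation. Suppose that $\tilde\Phi_0,\tilde\Phi_1$ are combinations of its elements with vector coefficients, and that*

$$
\|\Phi_0-\tilde\Phi_0\|_{L^\infty(0,T)}+\|\Phi_1-\tilde\Phi_1\|_{L^2(0,T)}\le\tau.\tag{11}
$$

*Then there is a closure with $2M+\sum_{a\le b}\dim\mathcal E_{ab}$ variables and error at most $C(\tau+\varepsilon+n^{-1/4})^2$.*

*Proof.* Put $\Xi(t)=\int_0^t\xi_u(F)\,du$. Itô's formula and the stochastic Fubini theorem give

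$$
\Xi_{ab}(t)=\xi_0(\Theta_0(t))+\frac1{\sqrt n}\sum_i\int_0^t\nabla\Theta_s(t-s)(X_i(s))\cdot dX_i(s).
$$

A basis of $\mathcal E_{ab}$, written as a row, has the form $E(x)=E(0)e^{xA}$. After taking real parts, write $\tilde\Phi_0(x)=E(x)g$ and $\tilde\Phi_1(x)=(E(x)h_s)_s$. Define

$$
Y_{ab}(0)=\xi_0(g),\qquad dY_{ab}=AY_{ab}\,dt+\frac1{\sqrt n}\sum_ih_t(X_i(t))\cdot dX_i(t),\tag{12}
$$

and set $\tilde\Xi_{ab}=E(0)Y_{ab}$. The Itô isometry and (11) give $\|\Xi(t)-\tilde\Xi(t)\|_{L^2}\le C\tau$.

By (2), $\bar v=\xi_t(yy^\top)+C_W\Xi+\zeta$, where $\dot\zeta=\chi_{K_t}(C_W\Xi+\zeta)$ and $\zeta(0)=0$. Define $\tilde\zeta$ by the same equation with $\tilde\Xi$. By Gronwall's inequality, $\xi_t(yy^\top)+C_W\tilde\Xi+\tilde\zeta$ is within $C\tau$ of $\bar v(t)$ in $L^2$.

The process $\xi_t(yy^\top)$ is a martingale. The state $(\xi_t(yy^\top),\tilde\zeta,(Y_{ab}))$ therefore has a deterministic linear drift. Sampled at the times $t_\ell$, it satisfies (1) in the filtration generated by $\phi^0$ and the $B_i$. Finally, replace it by its conditional expectation given $\mathcal F_\ell$. The tower property preserves (1), and the distance of the output from $v^\ell$ does not increase. Proposition 2.1 completes the proof. ∎

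**Remark.** The noise covariance in (12) is a Gaussian integral on the background. Thus $V_4$ is predicted by a deterministic Lyapunov equation, with no finite-width measurement as input.

### 4.2 Choice of the Relaxation Rates

Let $\Gamma$ be the union of the two rays $\arg\lambda=\pm2\eta$.

**Lemma 4.2.** *Let $\Phi$ be Banach-valued, analytic on $\Omega$ and continuous on $\overline\Omega$, with $\|\Phi(z)\|\le|z|^\alpha$ for some $\alpha\ge0$. For $0<x\le T+\rho/2$,*

$$
\Phi(x)=\Phi_{\rm reg}(x)+\int_\Gamma e^{-\lambda x}b(\lambda)\,d\lambda,\qquad\|b(\lambda)\|\le C(1+|\lambda|)^{-\alpha-1},
$$

*where $\Phi_{\rm reg}$ is analytic and bounded by $C$ on a fixed neighborhood of $[0,T+\rho/2]$.*

*Proof.* Apply Cauchy's formula on $\partial\Omega$. The sides that do not meet the origin give $\Phi_{\rm reg}$. On the side $\arg z=\pm(\pi/2-\eta)$, substitute $(x-z)^{-1}=\int e^{-\lambda(x-z)}d\lambda$, integrated along $\arg\lambda=\pm2\eta$. There $|e^{\lambda z}|=e^{-|\lambda||z|\sin\eta}$. Integrating first in $z$ gives the bound on $b$. ∎

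The next lemma uses geometrically spaced rates and a Blaschke product, a device that goes back to Newman [14]. Put $a_\eta=\int_{-1/\eta}^{1/\eta}k_{2\eta}$. By monotone convergence, $a_\eta\to\pi^2/2$ as $\eta\to0$.

**Lemma 4.3.** *Let $w\ge0$ be nonincreasing on $[s_0,s_1]$. There are at most*

$$
\frac1{a_\eta}\int_{s_0}^{s_1}w+C\big(1+w(s_0)+s_1-s_0\big)
$$

*rates $\lambda_j>0$ with the following property. For each $\lambda\in\Gamma$ with $\log|\lambda|\in[s_0,s_1]$, some function $e_\lambda(x)=e^{-\lambda x}-\sum_jc_j(\lambda)e^{-\lambda_jx}$ satisfies*

$$
\|e_\lambda\|_{L^\infty(0,\infty)}+|\lambda|^{1/2}\|e_\lambda\|_{L^2(0,\infty)}\le Ce^{-w(\log|\lambda|)}.
$$

*The coefficients $c_j$ are bounded and piecewise continuous in $\lambda$.*

*Proof.* Extend $w$ to the left as a constant. On $[s_0-1/\eta,\,s_1+1/\eta]$, use the density $\nu(s)=w(s-1/\eta)/a_\eta$. Place a point $\log\lambda_j$ wherever its primitive first reaches an integer. Add a grid of unit spacing on the same interval. This gives the stated count.

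Let $\mathcal B(z)=\prod_j(z-\lambda_j)/(z+\lambda_j)$ and $s=\log|\lambda|$. The counting function of the first set of points differs from the primitive of $\nu$ by at most one, and $k_{2\eta}\ge0$ has finite total variation. Integration by parts gives

$$
-\log|\mathcal B(\lambda)|=\sum_jk_{2\eta}(s-\log\lambda_j)\ge\int k_{2\eta}(s-u)\,\nu(u)\,du-C\ge w(s)-C.
$$

Choose a rate $\lambda_*$ nearest to $|\lambda|$ on the logarithmic scale, and let $\mathcal B_*$ be $\mathcal B$ without that factor. The rational function

$$
\hat e(p)=\frac{(\lambda_*-\lambda)\,\mathcal B_*(\lambda)}{(p+\lambda)(p+\lambda_*)\,\mathcal B_*(-p)}
$$

vanishes at infinity. Its poles are simple and lie at $-\lambda$ and the $-\lambda_j$, and its residue at $-\lambda$ is one. It is therefore the Laplace transform of a function $e_\lambda$ of the required form. Since $|\mathcal B_*|=1$ on the imaginary axis,

$$
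|\hat e(\mathrm i\omega)|\le\frac{C|\lambda|\,|\mathcal B(\lambda)|}{\omega^2+|\lambda|^2}.
$$

Fourier inversion and Plancherel's theorem give the two bounds. ∎

### 4.3 Counting the Variables

We establish (11) with $\tau=o(e^{-L/2})$. Each space $\mathcal E_{ab}$ is spanned by exponentials from Lemma 4.3 and by the polynomials of degree $O(L)$. By Chebyshev truncation, these polynomials approximate any bounded analytic function on a fixed neighborhood of $[0,T]$ to within $O(e^{-L})$. We call such functions *regular*. Put $L_1=L/2+3\log L$.

**Lipschitz activations and ReLU.** We claim that, after subtracting regular functions,

$$
\|\Phi_0(z)\|\le C|z|^\beta,\qquad\|\Phi_1(z)\|\le C|z|^{\beta-1/2}\qquad(z\in\Omega).\tag{13}
$$

Here $\beta=3/2$ for general $\sigma$, and $\beta$ is given by (9) for ReLU.

Write $\Delta=\Delta_s(z)$. For Lipschitz $\sigma$, (4) gives $\|P_\Delta f-f\|\le C|z|^{1/2}$ and $\|\nabla P_\Delta f\|\le C$ in $L^2(\gamma)$. Integration in $z$ proves the claim in this case.

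For ReLU, let $f_y$ be the polynomial that agrees with $f$ on the orthant containing $y$, and let $d_y=\min(|y_a|,|y_b|)$. Then

$$
|(f-f_y)(y+u)|\le C|u|^r(1+|y|+|u|)^{2-r}\,\mathbf 1_{|u|\ge d_y}.
$$

Integrate this against (4), and note that $(1+|y|)e^{-cd_y^2/|z|}$ has $L^2(\gamma)$ norm $O(|z|^{1/4})$. With $\nabla^2f$ denoting the almost-everywhere Hessian, we obtain

$$
\|P_\Delta f-f-\tfrac12\Delta:\nabla^2f\|\le C|z|^{r/2+1/4},\qquad\|\nabla P_\Delta f-\nabla f\|\le C|z|^{r/2-1/4}.
$$

Integration in $z$ again gives (13).

Apply Lemma 4.2 to both functions in (13). The range $|\lambda|<1$ contributes a regular function. Discard the range $|\lambda|>e^{L_1/\beta}$, at cost $O(e^{-L_1})$ in (11). On the remaining range, use Lemma 4.3 with $w(s)=L_1-\beta s$ on $[0,L_1/\beta]$. For both $\Phi_0$ and $\Phi_1$ the cost is at most

$$
C\int_1^{e^{L_1/\beta}}u^{-\beta-1}\,e^{-L_1}u^\beta\,du=O(Le^{-L_1})=o(e^{-L/2}).
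$$

The dimension is $L_1^2/(2\beta a_\eta)+O(L)$. Letting $L\to\infty$ and then $\eta\to0$ gives $(1+o(1))L^2/(4\pi^2\beta)$ variables per entry. Lemma 4.1 now proves Theorem 1.1(b) and the ReLU upper bound.

**The tanh activation.** Smoothness allows us to run the heat flow backward for a time of order $1/L$. Let $\mathcal L=\frac12\sum_a\partial_a^2$. Since $f$ is bounded and analytic for $|\operatorname{Im}y|_\infty\le1$, we have $\|\mathcal L^kf\|_{C^1}\le C^{k+1}(2k+1)!$.

Take $m=\lceil L\rceil$ and $x_0=c_0/L$, with $c_0$ small. Then $x_0^k\|\mathcal L^kf\|_{C^1}/k!\le Ce^{-k}$ for $k\le m+1$. Hence

$$
f^\sharp=\sum_{k=0}^m\frac{(-x_0\mathcal L)^kf}{k!}
$$

is bounded in $C^1$, uniformly in $L$. Differentiation in $x_0$ gives

$$
P_{x_0I}f^\sharp-f=\int_0^{x_0}\frac{(-x)^m}{m!}P_{xI}\mathcal L^{m+1}f\,dx=O(e^{-L})\quad\text{in }C^1.
$$

We may thus replace $f$ by $P_{x_0I}f^\sharp$ in $\Phi_0$ and $\Phi_1$.

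Let $x_1=c_1x_0$, with $c_1$ small. For $z\in\overline\Omega$, the matrix $\Delta_s(z-x_1)+x_0I$ satisfies (3) with $|z|+x_0$ in place of $|z|$. By (4), the functions $z\mapsto\Phi_i(z-x_1)$ are then analytic and bounded on $\Omega$, uniformly in $L$. Lemma 4.2 with $\alpha=0$ yields

$$
\Phi_i(x)=\Phi_{\rm reg}(x+x_1)+\int_\Gamma e^{-\lambda x}e^{-\lambda x_1}b(\lambda)\,d\lambda,\qquad\|b(\lambda)\|\le C.
$$

We split the integral into three ranges.

- For $|\lambda|>C_1L^2$, with $C_1$ large, the factor $e^{-\lambda x_1}$ makes the contribution $O(e^{-L})$.
- For $|\lambda|<L$, replace $e^{-\lambda x}$ by its Taylor polynomial of degree $O(L)$, at total cost $O(e^{-L})$.
- For $L\le|\lambda|\le C_1L^2$, use Lemma 4.3 with $w\equiv L_1$, at cost $O(L^2e^{-L_1})=o(e^{-L/2})$.

The dimension is $a_\eta^{-1}L_1\log L+O(L)$. Letting $L\to\infty$ and then $\eta\to0$ gives $(1+o(1))\pi^{-2}L\log L$ variables per entry. This completes the proof of Theorem 1.1. ∎

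## 5 Hermite and Nonlinear Closures

### 5.1 Error of the Hermite–Galerkin Hierarchy

Let $N=1$ and $q_t=K_t$. Expand $\sigma(\sqrt q\,x)^2=\sum_kc_k(q)h_k(x)$ in orthonormal Hermite polynomials. With $q^+=q+\varepsilon^2Q(q)$, the hierarchy of [1, Section 6 and Appendix C], truncated at degree $p\ge2$, is

$$
Y_k^+=\Big(\frac q{q^+}\Big)^{k/2}Y_k+\mathbf 1_{k=2}\frac{\varepsilon^2C_W}{\sqrt2\,q^+}\sum_{j=1}^pc_j(q)Y_j+\omega_k,\qquad1\le k\le p.
$$

Its output is $\sqrt2\,qY_2$. The initial value of $Y_k$ and the innovation $\omega_k$ are those of the empirical mode $n^{-1/2}\sum_ih_k(\phi_i/\sqrt q)$. For tanh, only the even modes are needed.

**Proposition 5.1.** *As $n\to\infty$ and then $\varepsilon\to0$, the mean-square error of this hierarchy at time $t$ tends to $V_4(t)-V_{4,p}^{\rm H}(t)$, where $V_{4,p}^{\rm H}$ is its predicted variance. As $p\to\infty$,*

$$
\max_{t\le T}\big(V_4(t)-V_{4,p}^{\rm H}(t)\big)=
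\begin{cases}\exp\big(-\pi\sqrt{p/q_T}+O(\log p)\big),&\sigma=\tanh,\\ \Theta(p^{-7/2}),&\sigma=\mathrm{ReLU}.\end{cases}
$$

*Proof.* By the coupling estimate (15) and conditional independence across neurons, we may replace $\omega_k$ by the innovation of the discrete reference neurons $X_i^\ell$ of Appendix A. The change vanishes in $L^2$ as $n\to\infty$.

Mehler's identity then gives $Y_k=\xi^\ell(h_k(\cdot/\sqrt q))$ for $k\ne2$. Write the output as $\xi^\ell(y^2)+\mu$. Since $C_Wc_2(q)=\sqrt2\,q\chi_q$,

$$
\mu^+=\mu+\varepsilon^2\big(\chi_q\mu+C_W\xi^\ell(F^{\le p})\big),
$$

where $F^{\le p}$ is the Hermite truncation of $F$ at variance $q$. As $\varepsilon\to0$, the output is therefore (2) with $F$ replaced by $F^{\le p}$.

Modes of different degrees are uncorrelated at all pairs of times. So the mean-square error and the variance deficit both equal

$$
C_W^2\sum_{k>p}\int_0^t\!\!\int_0^tR(t,s)R(t,u)\,c_k(q_s)c_k(q_u)\Big(\frac{q_{s\wedge u}}{q_{s\vee u}}\Big)^{k/2}ds\,du.\tag{14}
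$$

Here $R$, $q$ and $\dot q$ are bounded above and below by positive constants.

For tanh, (8) and Gaussian integration by parts give, for even $k\ge2$,

$$
c_k(q)=(-1)^{k/2+1}\frac{q^{k/2}}{\sqrt{k!}}\int_0^\infty\frac{\zeta^{k+1}e^{-q\zeta^2/2}}{\sinh(\pi\zeta/2)}\,d\zeta.
$$

The sign does not depend on $q$, so every integrand in (14) is nonnegative. Laplace's method at $\zeta=\sqrt{k/q}+O(1)$ gives $|c_k(q)|=\exp(-\frac\pi2\sqrt{k/q}+O(\log k))$, uniformly on $[q_0,q_T]$. Summing over $k$ gives the upper bound. For the lower bound, take $t=T$, keep the first even $k>p$, and restrict to $s,u\in[T-1/p,T]$.

For ReLU and $k\ge3$, three integrations by parts give $c_k(q)=\sqrt{2/\pi}\,q\,\mathrm{He}_{k-3}(0)/\sqrt{k!}$. This vanishes for even $k$, and its square is of order $k^{-7/2}$ for odd $k$. The double integral contributes a further factor $O(1/k)$, which is of exact order $1/k$ at $t=T$. Summation gives $\Theta(p^{-7/2})$. ∎

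### 5.2 Nonlinear Readouts

A nonlinear lower bound needs some regularity, because a single real number can encode the whole initial layer. We restrict only the size of the summary and the Lipschitz constant of the readout.

**Proposition 5.2.** *Let $\sigma$ be tanh or ReLU, and let $1\le\Lambda=\delta^{-o(1)}$. There is $n_0(\delta)$ such that the following holds for $n\ge n_0(\delta)$ and $\varepsilon\le\delta$. Suppose that $Y\in\mathbb R^d$ is $\mathcal F_0$-measurable with $\mathbb E|Y|^2\le\Lambda^2$, and that $\Lambda$-Lipschitz maps $h^\ell$ satisfy*

$$
\mathbb E\big|\mathbb E[v^\ell\mid\mathcal F_0]-h^\ell(Y)\big|^2\le\delta\qquad(t_\ell\le T).
$$

*Then, as $\delta\to0$, $d\ge(\frac12-o(1))d_*(L)$ for tanh and $d\ge(\frac13-o(1))d_*(L)$ for ReLU.*

*Proof.* Consider the compact set of centered entries of $\Psi_t$, $t\le T$. Let $w_j$ be its Kolmogorov width, the least worst-case distance from a $j$-dimensional subspace. Put $\alpha=1$ for tanh and $\alpha=2$ for ReLU.

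For fixed $u\in(0,1)$, Proposition 3.1 gives $w_j\ge e^{-uL/2}$ whenever $j\le(u^\alpha-o(1))d_*(L)$. Take $D=\lfloor(1-\kappa)d_*(L)\rfloor$. Monotonicity of $w_j$ and a Riemann sum give

$$
\sum_{j<D}\log\frac{w_j}{\sqrt\delta}\ge\frac{Ld_*(L)}2\Big(\int_0^{1-\kappa}(1-s^{1/\alpha})\,ds-o(1)\Big).
$$

Choose $\psi_0,\dots,\psi_{D-1}$ successively from the set, with $\psi_j$ at distance at least $w_j$ from the span of its predecessors. As $n\to\infty$, the vector $U=(\xi_0(\psi_j))_j$ converges in law to a Gaussian whose density is at most $\prod_jw_j^{-1}$. Weak convergence to a law with a density is uniform over convex sets [15]. A ball of radius $C\sqrt{D\delta}$ in $\mathbb R^D$ has volume at most $(C'\sqrt\delta)^D$. For large $n$, every such ball therefore contains $U$ with probability at most $2\prod_j(C'\sqrt\delta/w_j)$.

By the hypothesis and Proposition 2.1, $\mathbb E|U-h(Y)|^2\le CD\delta$ for some $\Lambda\sqrt D$-Lipschitz map $h$. Cover $\{|y|\le2\Lambda\}$ by a $\sqrt\delta/\Lambda$-net. Markov's inequality shows that, with probability at least $1/2$, $U$ lies in one of $(5\Lambda^2/\sqrt\delta)^d$ fixed balls of radius $C\sqrt{D\delta}$. Comparing the two probabilities,

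$$
d\,\big(L/2+o(L)\big)\ge\sum_{j<D}\log\frac{w_j}{\sqrt\delta}-O(D).
$$

As $\kappa\to0$, the integral above tends to $1/(\alpha+1)$, which gives the claim. ∎

## 6 Discussion

Table 1 compares the scalar state sizes as $\delta\to0$.

**Table 1.** Number of variables needed for error $\delta=e^{-L}$ when $N=1$.

| Activation | Hermite–Galerkin | Best linear closure | Lower bound with Lipschitz readout |
|---|---|---|---|
| tanh | $q_TL^2/(2\pi^2)$ | $L\log L/\pi^2$ | $L\log L/(2\pi^2)$ |
| ReLU | $\Theta(\delta^{-2/7})$ | $L^2/(9\pi^2)$ | $L^2/(27\pi^2)$ |

**Interpretation.** The Hermite mode of degree $k$ relaxes at a rate proportional to $k$, so the hierarchy spends its variables on an arithmetic progression of rates. Nearby large rates are almost indistinguishable, and a geometric progression is more economical. For tanh, the relevant rates run from $L$ to $L^2$, and each factor of $e$ costs $L/\pi^2$ variables. The model parameters change the two endpoints only by constant factors, which explains why they disappear from $d_*$. The lower bound also shows that different kernel entries cannot share their memory at leading order, however strongly the inputs are correlated, as long as $K_0$ is nonsingular.

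**Scope and relation to prior work.** The order $L^2$ for ReLU agrees with the known behavior of power-law kernels [7, 8]. To our knowledge, the sharp constants, the $L\log L$ law, and lower bounds of any kind on the state size of these network closures are new.

Our results concern the leading fluctuations at initialization and do not treat the mean correction $K_1$ of [1]. They are asymptotic in $\delta$ at fixed $N$ and $T$. The lower-order terms may dominate at practical accuracies, so we make no claim of a numerical gain at the settings of [1]. Some condition on $\varepsilon$ is necessary: at fixed depth, the martingales $\mathbb E[v^m\mid\mathcal F_\ell]$, one for each layer $m$, form an exact closure.

**Future work.** The lower bounds apply to variables that follow or forecast the network. They do not cover an unrelated process that only imitates the law of $v$, and it is open whether such a process can be smaller. It would also be useful to find the minimal state for $K_1$, and for normalized or convolutional blocks.

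## 7 Conclusion

For tanh and ReLU, the failure of the kernel-only closure observed in [1] cannot be repaired exactly by any linear closure of fixed size in the wide, continuous-depth limit. It can be repaired to mean-square accuracy $\delta$ with polylogarithmically many variables, for any fixed number of inputs. Theorem 1.1 gives the asymptotically exact number, and Section 4 constructs closures that attain it.

## A Technical Results: Proof of Proposition 2.1

Define $K^0=K_0$, $Q^\ell=Q(K^\ell)$ and $K^{\ell+1}=K^\ell+\varepsilon^2Q^\ell$. Both $K^\ell$ and $Q^\ell$ stay in a compact set of positive-definite matrices. Let

$$
X_i^0=\phi_i^0,\qquad X_i^{\ell+1}=X_i^\ell+(Q^\ell)^{1/2}\big(B_i(t_{\ell+1})-B_i(t_\ell)\big).
$$

These neurons are independent, with law $\mathcal N(0,K^\ell)$. Write $\xi^\ell$ for their fluctuation field and $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

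**Coupling.** For every $p\ge2$, we claim that

$$
\|\phi_i^\ell-X_i^\ell\|_p+\|(\widehat Q^\ell)^{1/2}-(Q^\ell)^{1/2}\|_p+\|\widehat Q^\ell-Q^\ell\|_p\le C_pn^{-1/2}.\tag{15}
$$

Write $\widehat Q^\ell=S^\top S$, where $S$ has the rows $\sqrt{C_W/n}\,\sigma(\phi_i^\ell)^\top$ and one further row $\sqrt{C_b}\,(1,\dots,1)$. Define $S_X$ in the same way from the $X_i^\ell$. In the Frobenius norm, the Araki–Yamagami inequality [16] states that

$$
|(S^\top S)^{1/2}-(S_X^\top S_X)^{1/2}|\le\sqrt2\,|S-S_X|.
$$

Since $Q^\ell\succeq cI$, we also have $|A^{1/2}-(Q^\ell)^{1/2}|\le C|A-Q^\ell|$ for all $A\succeq0$. By independence, $\|S_X^\top S_X-Q^\ell\|_p\le C_pn^{-1/2}$.

Put $e_\ell=\|\phi_i^\ell-X_i^\ell\|_p$, which does not depend on $i$. As $\sigma$ is Lipschitz, the second term of (15) is at most $C_p(e_\ell+n^{-1/2})$. Burkholder's inequality gives $e_\ell^2\le C_p\varepsilon^2\sum_{k<\ell}(e_k^2+1/n)$. Gronwall's inequality then bounds the first two terms of (15). The third follows from the second with exponent $2p$.

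**Linear response.** Let $g$ be an entry of $F$ or of $yy^\top$, so that $|g(y)-g(y')|\le C(1+|y|+|y'|)|y-y'|$. Put $\mu^\ell=\varepsilon^2\sqrt n\sum_{k<\ell}(\widehat Q^k-Q^k)$. We show that, in $L^2$,

$$
\frac1{\sqrt n}\sum_i\big(g(\phi_i^\ell)-g(X_i^\ell)\big)=\tfrac12\nabla^2P_{K^\ell}g(0):\mu^\ell+O(\varepsilon+n^{-1/4}).\tag{16}
$$

Set $g_k=P_{K^\ell-K^k}g$ and $U_k=n^{-1/2}\sum_i(g_k(\phi_i^k)-g_k(X_i^k))$. Then $U_0=0$, and $U_\ell$ is the left side of (16). When $x_k:=t_\ell-t_{k+1}$ is positive, Gaussian smoothing gives

$$
|\nabla^jg_{k+1}(y)|\le Cx_k^{-(j-1)/2}(1+|y|),\qquad j=1,2,3.\tag{17}
$$

Split $U_{k+1}-U_k$ into a martingale increment and a conditional mean, given all the randomness up to $t_k$. By conditional independence and the Gaussian Poincaré inequality, the martingale increment has variance at most

$$
\varepsilon^2\,\mathbb E\big|(\widehat Q^k)^{1/2}\nabla g_{k+1}(\phi_i^{k+1})-(Q^k)^{1/2}\nabla g_{k+1}(X_i^{k+1})\big|^2\le C\varepsilon^2\min\Big(1,\frac1{nx_k}\Big).
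$$

Here we used (15) and (17). For $k=\ell-1$, the bound $C\varepsilon^2$ follows directly from the local Lipschitz property of $g$. Since $\min(1,u)\le\sqrt u$, the variances sum to $O(\varepsilon^2+n^{-1/2})$.

The conditional mean is $n^{-1/2}\sum_i(P_{\varepsilon^2\widehat Q^k}-P_{\varepsilon^2Q^k})g_{k+1}(\phi_i^k)$. For $k=\ell-1$, it is $O(\varepsilon)$ in $L^2$ by (15). For smaller $k$, interpolate along $Q_\theta=Q^k+\theta(\widehat Q^k-Q^k)$ to write it as

$$
\frac{\varepsilon^2}2\sqrt n\,(\widehat Q^k-Q^k):H_k,\qquad H_k=\int_0^1\frac1n\sum_iP_{\varepsilon^2Q_\theta}\nabla^2g_{k+1}(\phi_i^k)\,d\theta.
$$

By (15) and (17), replacing $(Q_\theta,\phi_i^k)$ by $(Q^k,X_i^k)$ changes $H_k$ by $O(x_k^{-1}n^{-1/2})$ in $L^4$. The result is an average of independent terms with mean $\nabla^2P_{K^\ell}g(0)$ and fluctuation $O(x_k^{-1/2}n^{-1/2})$. Also $\|H_k\|_4\le Cx_k^{-1/2}$. Therefore

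$$
\|H_k-\nabla^2P_{K^\ell}g(0)\|_4\le C\min\big(x_k^{-1/2},\,x_k^{-1}n^{-1/2}\big)\le Cx_k^{-3/4}n^{-1/4}.
$$

We have $\varepsilon^2\sum_{k<\ell-1}x_k^{-3/4}\le C$, and the last summand of $\mu^\ell$ is $O(\varepsilon^2)$. Hölder's inequality and (15) now give (16).

**Passage to continuous depth.** Apply (16) to the entries of $F$ and of $yy^\top$. This gives

$$
\mu^{\ell+1}=\mu^\ell+\varepsilon^2\big(\chi_{K^\ell}\mu^\ell+C_W\xi^\ell(F)+O(\varepsilon+n^{-1/4})\big),
$$

$$
\sqrt n\,(G^\ell-K^\ell)=\xi^\ell(yy^\top)+\mu^\ell+O(\varepsilon+n^{-1/4}).
$$

For $|t-t_\ell|\le\varepsilon^2$, the Euler estimate gives $K^\ell-K_t=O(\varepsilon^2)$, and hence $\|X_i^\ell-X_i(t)\|_4=O(\varepsilon)$. By independence across neurons, $\|\xi^\ell(g)-\xi_t(g)\|_2=O(\varepsilon)$. Gronwall's inequality yields

$$
\sqrt n\,(G^\ell-K^\ell)=\bar v(t_\ell)+O(\varepsilon+n^{-1/4})\quad\text{in }L^2.
$$

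Since $\bar v$ is centered, subtracting expectations proves Proposition 2.1. ∎
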